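# Cooperative $\mathcal H_\infty$-Estimation over One-Way Links: Cut Imbalance Decides When Time-Invariant Estimators Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines on which directed networks of bounded out-degree an interconnected linear system can be estimated by linear time-invariant (LTI) local estimators whose order does not grow with the number $N$ of subsystems. Time is continuous, and each estimator reconstructs its own subsystem. Communication is perfect and is available in the direction of every physical coupling. The deciding quantity is the cut imbalance $\beta$ of the graph. For subsystems of dimension at most $n$, the least local order that gives convergence for all detectable plants lies between $\lceil\beta n\rceil$ and $\lceil\beta n\rceil+n+1$. For fixed plant norm bounds and centralized performance levels, order $O(\beta n/\varepsilon)$ suffices to match the disturbance attenuation of a centralized LTI filter up to a factor $1+\varepsilon$. The weight on the initial state may increase, but stays independent of $N$. The gains are $O(N^3)$, and some growth is unavoidable. The design rests on a feedback loop with two states per node that reverses all links of a directed cycle at once.

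## I. Introduction

For a single estimator with access to all measurements, the theory that began with the Kalman filter [1] tells us when a solution exists and which $\mathcal H_\infty$-performance it can reach [2]. Networks of estimators are less well understood. Decentralized estimators are small, but they usually need locally detectable subsystems [3]. Distributed observers remove this requirement [4]–[6]. However, each of their nodes reconstructs the whole state, so its order grows with the network.

Wu, Ugrinovskii and Allgöwer [7] proposed *cooperative estimation* to obtain both advantages. Each node estimates a part of the state and receives messages over directed links that compensate for the physical couplings. Their design uses sufficient LMI conditions. It leaves open when small estimators exist, and how much performance they must give up.

Later work addresses parts of this question. Cover-based observers reduce the local dimension for a structured class of plants [8]. In linear-quadratic control, near-optimal localized designs are known on undirected graphs with slowly growing neighborhoods [9], [10]. They use information from a bounded number of hops. This approach cannot work with one-way links. A state is often visible only to a sensor downstream, and on a directed ring that sensor's reading must travel $N-1$ hops to come back. If all readings are forwarded in this way, every node carries $N-1$ signals.

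The main contribution of this paper is to show that the length of the return paths does not limit scalability. What matters is the *imbalance* $\beta$, the largest ratio between the numbers of nodes that transmit across a cut in the two directions. For continuous-time LTI estimators with perfect links along the couplings, we prove the following.

- A Hautus-type cut condition determines the local orders needed for convergence, for each plant, up to a factor of two and one state (Theorem 1).
- Centralized disturbance attenuation is attained up to a factor $1+\varepsilon$ with local order $O(\beta n/\varepsilon)$. The constant depends only on the out-degree, the plant norms and the centralized levels (Theorem 2).
- On graphs of bounded out-degree, size-independent order is possible for all such plants if and only if $\beta$ is bounded (Theorem 3).

Theorem 1 builds on decentralized control. Liu, Wang, Fullmer and Morse [11] remove fixed modes by communicating local integrator states, and Park and Sahai [12] interpret fixed modes as minimum cuts. We show that one further state per node then suffices for stabilization, and that the cut condition is necessary for every LTI estimator network of the form considered. The main new tool behind Theorem 2 is the link reversal in Lemma 4.

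Section II introduces the graphs and the system class. Section III contains the order bounds and the estimator design. Section IV treats the directed ring, and Section V concludes.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm or the size of a set, and $\|\cdot\|$ for the spectral norm. The norms of $\mathcal L_2[0,\infty)$ and $\mathcal H_\infty$ are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. A system is *stable* if its state matrix is Hurwitz.

### A. Communication graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $\mathcal V=\{1,\dots,N\}$, with at least one link and no self-loops. The link $(j,k)$ lets node $j$ transmit to node $k$. Put $\mathcal N_k=\{k\}\cup\{j:(j,k)\in\mathcal E\}$, and let $\Delta$ be the largest out-degree.

A block matrix $X$ is *structured* if $X_{kj}=0$ for $j\notin\mathcal N_k$. For $S\subseteq\mathcal V$, we write $X_S$ for the block rows in $S$. For numbers $n_k$, we write $n[S]=\sum_{k\in S}n_k$.

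Let $\partial S$ be the set of nodes outside $S$ that have a link into $S$. Thus $\partial(S^c)$ consists of the nodes in $S$ that have a link leaving $S$. The **imbalance** $\beta$ is the least number such that

$$|\partial(S^c)|\le\beta\,|\partial S|\qquad\text{for all }S\subseteq\mathcal V,$$

and $\beta=\infty$ if there is none. Exchanging $S$ and $S^c$ shows that $\beta\ge1$. This is a vertex version of the edge imbalance in [13].

If every node has equal in-degree and out-degree, then equally many links cross each cut in the two directions, so $\beta\le\Delta$. This covers undirected graphs, one-way rings and one-way tori.

Strong connectivity alone does not bound $\beta$. Take a binary tree directed away from its root and an equal tree directed towards its root. Link the leaves of the first to those of the second by a matching, and add a link from the second root to the first. Taking the first tree as $S$ gives $\beta>N/4$.

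**Lemma 1.** If $\beta<\infty$, there is a list of simple directed cycles such that every link lies on at least one of them and every node on at most $\kappa=\lceil\Delta(1+\beta)\rceil$.

*Proof.* Replace each node $k$ by an arc $k^-\to k^+$ with flow bounds $[0,\kappa]$. Replace each link $(j,k)$ by an arc $j^+\to k^-$ with bounds $[1,\infty)$. By Hoffman's theorem [14, Thm. 11.2], an integer circulation exists if, for every vertex set $X$, the lower bounds of the arcs entering $X$ sum to at most the upper bounds of those leaving it.

We may assume that no link arc leaves $X$. Put

$$U=\{k:k^-\in X,\ k^+\notin X\},\qquad S=\{k:k^-,k^+\notin X\}.$$

Then $\partial S\subseteq U$, and every link arc entering $X$ starts at a node of $U\cup\partial(S^c)$. There are at most $\Delta(1+\beta)|U|\le\kappa|U|$ such arcs, as required. Decomposing the circulation into simple cycles gives the list. ∎

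### B. System model

The plant is

$$\dot x=Ax+Bv,\qquad y=Cx+\eta,\tag{1}$$

with disturbances $v,\eta\in\mathcal L_2$. Subsystem $k$ has the state $x_k\in\mathbb R^{n_k}$, the disturbance $v_k$ and the output $y_k$. The dimensions of $x_k$ and $v_k$ are at most $n$. The following holds throughout.

**Assumption 1.** The matrices $A,B,C$ are structured.

Thus, if subsystem $j$ influences the dynamics or the measurement of subsystem $k$, then node $j$ can transmit to node $k$. This is the usual situation discussed in [7, Remark 1]. No link from $k$ to $j$ is required.

The plant is *normalized* if $\|A\|,\|B\|,\|C\|\le1$. This can be arranged by rescaling time, $v$ and $y$, which also rescales the performance levels below.

### C. Fast dynamics

Static gains that a network cannot apply directly will be produced by fast dynamics. For a stable system $\Lambda$, define

$$\ell(\Lambda)=\|(\Lambda(s)-\Lambda(0))/s\|_\infty .$$

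Dividing its state equation by $\tau>0$ realizes $\Lambda(\tau s)$. The next lemma is a quantitative form of a standard singular perturbation argument [15].

**Lemma 2.** Let $\Lambda$ be stable and let $F_*=F_0+B_0\Lambda(0)C_0$ be Hurwitz. Consider

$$\dot\xi=F_0\xi+B_0u+d_2,\qquad u=\Lambda(\tau s)(C_0\xi+d_1),$$

and put $\theta=\tau\,\ell(\Lambda)\,\|B_0\|\,\|(1+s)(sI-F_*)^{-1}\|_\infty$. If $\theta\|C_0\|\le\frac12$, this interconnection is stable.

Moreover, let $\xi^\circ$ be the solution with $\Lambda(0)$ in place of $\Lambda(\tau s)$ and with the same $\xi(0)$. If $\Lambda$ starts at rest, then

$$\xi=\xi^\circ+\Xi\,(C_0\xi^\circ+d_1),\qquad\|\Xi\|_\infty\le2\theta,\quad\|\Xi/s\|_\infty\le2\theta .$$

*Proof.* Let $\Theta=(sI-F_*)^{-1}B_0(\Lambda(\tau s)-\Lambda(0))$. Both $\Theta$ and $\Theta/s$ have norm at most $\theta$. The characteristic polynomial of the interconnection is the product of that of the accelerated $\Lambda$, of $\det(sI-F_*)$, and of $\det(I-\Theta C_0)$. No factor vanishes for $\operatorname{Re}s\ge0$. Finally, $\xi=\xi^\circ+\Theta(C_0\xi+d_1)$, so $\Xi=(I-\Theta C_0)^{-1}\Theta$. ∎

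## III. Cooperative Estimation Problem and the Estimator Design

A *cooperative estimator* is a network

$$\dot z_k=\sum_{j\in\mathcal N_k}F_{kj}z_j+G_ky_k,\qquad z_k\in\mathbb R^{q_k},\tag{2}$$

in which the first $n_k$ entries of $z_k$ form the estimate $\hat x_k$. We call $q_k$ the *local order* and write $e=x-\hat x$. Node $k$ also reads the estimates of its neighbors, and hence of all states that enter $y_k$. The estimators of [7] have this form whenever the $k$-th partial state contains $x_k$.

**Problem 1.** Find an estimator (2) of small local order with the following properties.

(i) If $v=0$ and $\eta=0$, then $e\to0$ exponentially for all $x(0)$ and $z(0)$.

(ii) If $z(0)=0$, then for all $x(0),v,\eta$,

$$\|e\|_2^2\le\omega^2\|v\|_2^2+\gamma^2\|\eta\|_2^2+p\,|x(0)|^2.\tag{3}$$

When (3) holds with $\omega,\gamma,p>0$, the estimator *attains the levels* $(\omega,\gamma,p)$. The benchmark is a *centralized estimator*, by which we mean any finite-dimensional LTI system from $y$ to $\hat x$ that starts at rest.

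### A. Communication requirements

For $S\subseteq\mathcal V$ and $\lambda\in\mathbb C$, define the rank deficit

$$d_\lambda(S)=n[S]-\operatorname{rank}\begin{bmatrix}(\lambda I-A)_S\\ C_S\end{bmatrix}.$$

Nonnegative integers $m_1,\dots,m_N$ satisfy the **cut condition** if

$$m[\partial S]\ge d_\lambda(S)\qquad\text{for all }S\subseteq\mathcal V,\ \operatorname{Re}\lambda\ge0.\tag{4}$$

For $S=\mathcal V$, this is detectability of $(A,C)$.

A *fixed mode* of a pair $(F_0,J)$ is a common eigenvalue of the matrices $F_0+KJ$, where $K$ ranges over all real block diagonal matrices. The next lemma follows the idea of Corfmat and Morse [16] of reducing to a single channel. A related statement on simple spectra appears in [17].

**Lemma 3.** Let $F_0,J$ be structured, with no fixed mode in $\operatorname{Re}\lambda\ge0$. Then $\dot\xi=F_0\xi+u$ is stabilized by a feedback

$$u_k=K_k(J\xi)_k+b_k\rho_k,\qquad\dot\rho_k=\sum_{j\in\mathcal N_k}g_{kj}\rho_j+h_k^\top(J\xi)_k$$

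with scalar states $\rho_k$.

*Proof.* Structured matrices are block triangular with respect to the strongly connected components. The hypothesis passes to the diagonal blocks, so we may assume that $\mathcal G$ is strongly connected.

The polynomial $\det(sI-F_0-KJ)$ is monic in $s$ and has degree at most one in each entry of $K$. Write it as $\chi_0(s)\chi_1(s,K)$, where $\chi_0$ collects the irreducible factors that do not involve $K$. By hypothesis, $\chi_0$ is Hurwitz.

A repeated factor of $\chi_1$ would give degree at least two in some entry of $K$. Hence $\chi_1$ is squarefree, and by Gauss's lemma its discriminant in $s$ is a nonzero polynomial in $K$. We can therefore fix $K$ so that all eigenvalues of $F_1=F_0+KJ$ in $\operatorname{Re}\lambda\ge0$ are simple.

None of their eigenvectors lies in $\ker J$, since the eigenvalue would otherwise be fixed. Thus $(F_1,c^\top J)$ is detectable for a generic real vector $c$. Choose $b$ so that $F_1+bc^\top J$ is Hurwitz.

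Let $\mathcal L$ be the graph Laplacian, $(\mathcal L\rho)_k=\sum_{j\in\mathcal N_k}(\rho_k-\rho_j)$. Let $\pi>0$ satisfy $\pi^\top\mathcal L=0$ and $\pi^\top\mathbf 1=1$. As $\alpha\to\infty$, we have $(I+\alpha\mathcal L)^{-1}\to\mathbf 1\pi^\top$. Therefore

$$F_1+\operatorname{diag}(b_k)\,(I+\alpha\mathcal L)^{-1}\operatorname{diag}(c_k^\top/\pi_k)\,J$$

is Hurwitz for large $\alpha$. Apply Lemma 2 with $\Lambda(s)=(sI+I+\alpha\mathcal L)^{-1}$. ∎

**Theorem 1.** Consider a plant (1) satisfying Assumption 1 on any directed graph.

(a) If an estimator (2) has property (i), then $m_k=q_k$ satisfies (4).

(b) If $m_1,\dots,m_N$ satisfy (4), there is an estimator (2) with property (i) and local orders $n_k+m_k+1$.

*Proof.* (a) Drive the plant by inputs $a,b$, so that $\dot x=Ax+a$ and $y=Cx+b$. Let $T(s)$ be the transfer matrix from $(a,b)$ to $e$. By (i), it has no poles in $\operatorname{Re}s\ge0$. The inputs $a=(sI-A)\xi$ and $b=-C\xi$ give $x=\xi$ and $y=0$. Hence

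$$T(s)\begin{bmatrix}sI-A\\-C\end{bmatrix}=I.\tag{5}$$

Fix $S$ and put $\bar S=S\cup\partial S$. Let $T'$ be the submatrix of $T$ from the inputs outside $S$ to $e_{\bar S}$.

Suppose that the inputs in $S$ vanish and that $x_{\partial S}=0$ and $z_{\partial S}=0$. For all but finitely many $s$, the equations of the nodes in $S$ then give $x_S=0$, $y_S=0$ and $z_S=0$. Thus $e_{\bar S}=0$, and

$$\operatorname{rank}T'(s)\le n[\partial S]+q[\partial S].$$

By continuity, this holds at every $\lambda$ with $\operatorname{Re}\lambda\ge0$.

Now consider the vectors $\xi$ supported in $\bar S$ with $(\lambda I-A)_S\xi=0$ and $C_S\xi=0$. By Assumption 1, they form a space of dimension $n[\partial S]+d_\lambda(S)$. By (5), each $\xi_{\bar S}$ lies in the range of $T'(\lambda)$. Hence $d_\lambda(S)\le q[\partial S]$.

(b) Give node $k$ the states $\hat x_k$ and $w_k\in\mathbb R^{m_k}$, with

$$\dot{\hat x}_k=(A\hat x)_k-u_k',\qquad\dot w_k=u_k''.$$

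Without disturbances, $\xi=(e,w)$ obeys $\dot\xi=F_0\xi+u$, where $F_0=\operatorname{diag}(A,0)$. Node k can form

$$(J\xi)_k=\big(y_k-(C\hat x)_k,\ (w_j)_{j\in\mathcal N_k}\big).$$

Let $I^{S^c}$ consist of the columns of the identity that belong to nodes outside $S$. By the theorem of Anderson and Clements [18], $\lambda$ is a fixed mode if and only if, for some $S\subseteq\mathcal V$,

$$\operatorname{rank}\begin{bmatrix}\lambda I-F_0&I^{S^c}\\ J_S&0\end{bmatrix}<\dim\xi .$$

This rank equals

$$n[S^c]+m[S^c]+\big(n[S]-d_\lambda(S)\big)+m[S\cup\partial S]=\dim\xi+m[\partial S]-d_\lambda(S).$$

Thus (4) excludes fixed modes in $\operatorname{Re}\lambda\ge0$, and Lemma 3 completes the design. ∎

Since $q_k\ge n_k$, any achievable orders $q_k$ are matched by this construction with at most $2q_k+1$ states at node $k$. The worst case over all plants is governed by $\beta$.

**Corollary 1.** If $\beta<\infty$, every detectable plant satisfying Assumption 1 has an estimator (2) with property (i) and $q_k\le\lceil\beta n\rceil+n+1$.

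Conversely, every graph carries a normalized detectable plant, with centralized levels $(\sqrt2,\sqrt2,1)$, for which (i) requires $\max_kq_k\ge\beta n$. If $\beta=\infty$, no estimator (2) has property (i) for this plant.

*Proof.* Let $\operatorname{Re}\lambda\ge0$. The vectors $\xi$ supported in $S$ with $(\lambda I-A)_S\xi=0$ and $C_S\xi=0$ form a space of dimension at least $d_\lambda(S)$. If such a vector vanishes on $\partial(S^c)$, then $A\xi=\lambda\xi$ and $C\xi=0$, so $\xi=0$. Hence

$$d_\lambda(S)\le n|\partial(S^c)|\le\beta n|\partial S|,$$

and Theorem 1(b) applies with $m_k=\lceil\beta n\rceil$.

For the converse, choose a set $S$ that attains $\beta$. If $\beta=\infty$, this means $\partial S=\emptyset\ne\partial(S^c)$. Take $n_k=n$, $A=0$ and $B=I$. Let each subsystem in $\partial(S^c)$ be measured only by one of its out-neighbors outside $S$. Let every other subsystem measure itself. Then $C^\top C=I$ and $d_0(S)=n|\partial(S^c)|$, so Theorem 1(a) gives the bound.

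The centralized estimator $\dot{\hat x}=C^\top(y-C\hat x)$ satisfies

$$\tfrac{d}{dt}|e|^2\le-|e|^2+2|v|^2+2|\eta|^2,$$

which gives the stated levels. ∎

### B. Reversal of links

The preceding design gives no control over the levels in (3). Near-optimal gains involve $A^\top$ and $C^\top$, so they need messages that run against the links. We now produce such messages by feedback.

Consider a directed cycle $1\to2\to\dots\to\nu\to1$, with indices modulo $\nu$. Node $i$ holds a scalar signal $u_i$ intended for node $i-1$. With $g=4\nu$, let the nodes run

$$\begin{aligned}\dot a_1&=-g\,(a_\nu-u_1),\\ \dot b_i&=a_{i-1}-u_i,\qquad\dot a_i=g^2(a_{i-1}-a_i+b_i),\qquad i=2,\dots,\nu.\end{aligned}\tag{6}$$

Each node integrates the difference between what it hears from its predecessor and what it wants its predecessor to hold. At equilibrium, $a_{i-1}=u_i$ for every $i$, although each link carries only one scalar.

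**Lemma 4.** System (6) is stable. Its transfer matrix $\Lambda$ from $(u_i)$ to $(a_{i-1})$ satisfies $\Lambda(0)=I$ and $\ell(\Lambda)\le5\nu$.

*Proof.* Let $s\ne0$ and $\operatorname{Re}s\ge0$. The errors $\rho_i=a_{i-1}-u_i$ satisfy the cyclic recursion

$$\rho_{i+1}=\psi_i\rho_i+f_i.\tag{7}$$

Here $\psi_1=-g/s$ and $f_1=-u_2$, while for $i\ge2$

$$\psi_i=\psi=\frac{1+1/s}{1+s/g^2},\qquad f_i=\frac{u_i}{1+s/g^2}-u_{i+1}.$$

With $\sigma=s/g$, the loop gain is

$$\Psi=\prod_i\psi_i=-\frac1\sigma\left(\frac{1+1/(g\sigma)}{1+\sigma/g}\right)^{\nu-1}.$$

We claim that

$$|1-\Psi|\ge\tfrac25\max\{1,|\Psi|\}.\tag{8}$$

For $\operatorname{Re}\zeta\ge0$, we have $1\le|1+\zeta|\le\exp|\zeta|$ and $|\arg(1+\zeta)|\le|\zeta|$. There are three cases.

- If $|\sigma|\ge2$, then $|\Psi|\le\frac12\exp\frac18<\frac35$.
- If $|\sigma|\le\frac12$, then $|\Psi|^{-1}\le\frac12\exp\frac18<\frac35$.
- Otherwise, $|\arg(-\Psi)|\le\frac\pi2+\frac14(|\sigma|+|\sigma|^{-1})\le\frac\pi2+\frac58$. The angle between $\Psi$ and $1$ then exceeds $\frac\pi4$.

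Each case gives (8).

For $u=0$, (7) and (8) force $\rho=0$, and hence $a=0$ and $b=0$. So $s$ is not an eigenvalue of (6). Zero is not an eigenvalue either, because the only equilibrium for $u=0$ is the origin. This proves stability.

Now let $s$ be imaginary. If $|s|\le g$, then $|\psi_i|^{-1}\le\min\{1,|s|\}$ for all $i$. Solving (7) backwards once around the cycle gives

$$|1-\Psi^{-1}|\,|\rho_i|\le|s|\sum_j|f_j|.$$

If $|s|\ge g$, then $|\psi_i|\le1$ for all $i$. Solving forwards gives $|1-\Psi|\,|\rho_i|\le\sum_j|f_j|$.

In both cases, (8) yields $|\rho_i|\le\frac52|s|\sum_j|f_j|\le5\sqrt\nu\,|s|\,|u|$. Hence $|\rho|\le5\nu|s|\,|u|$. Since $\rho=(\Lambda-I)u$, both claims follow. ∎

**Lemma 5.** Let $\beta<\infty$ and let $\mu$ be a positive integer. There is a stable system $\Lambda_0$ with a structured state matrix and at most $2\kappa\mu$ states per node, with the following properties.

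- For each link $(j,k)$, it has an input in $\mathbb R^\mu$ at node $k$ and a corresponding output among the states of node $j$.
- It satisfies $\Lambda_0(0)=I$ and $\ell(\Lambda_0)\le5N$.
- Its matrices have norm $O(N^2)$, with an absolute constant.

*Proof.* Run $\mu$ copies of (6) on each cycle from Lemma 1. Assign each link to one cycle through it, and set the unused inputs to zero. Apply Lemma 4 with $\nu\le N$. ∎

### C. Filter gains design

It remains to find a nearly optimal gain that can be computed from a few messages in each direction. Fix levels $(\omega,\gamma,p)$ and $0<\varepsilon\le1$, and put

$$\delta=\frac\varepsilon8,\qquad M=\left\lceil\frac{16p\max\{3,\omega^{-2}\}}{\varepsilon}\right\rceil.\tag{9}$$

As in moving-horizon estimation [19], we assign a cost to a finite past. For two states $a,b$ with midpoint $m=(a+b)/2$, define

$$\varphi(a,b,v)=(1+\delta)\omega^2|v|^2+\gamma^2|Cm|^2-(1-\delta)|m|^2+\frac{p^2}{\delta}|b-a-Am-Bv|^2 .$$

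Let $w=(\xi^0,\dots,\xi^M,v^1,\dots,v^M)$ collect $M+1$ global state vectors and $M$ disturbance vectors. Define

$$\Phi_T(w)=2p|\xi^T|^2+\sum_{t=1}^T\varphi(\xi^t,\xi^{t-1},v^t),\qquad w^\top Hw=\frac1M\sum_{T=0}^M\Phi_T(w),$$

with $H$ symmetric. Let $E^\top w=\xi^0$.

**Lemma 6.** Suppose that the plant is normalized and that a centralized estimator attains $(\omega,\gamma,p)$. Then $H\ge M^{-1}\min\{p,\delta\omega^2\}I$. The matrix $P=(E^\top H^{-1}E)^{-1}$ satisfies $0<P\le p_0I$, where $p_0=\gamma^2/4+18p^2/\varepsilon$. For all $x,v$,

$$2x^\top P(Ax+Bv)\le(1+2\delta)\omega^2|v|^2+\gamma^2|Cx|^2-(1-2\delta)|x|^2.\tag{10}$$

*Proof.* Consider the available storage [20] of the centralized estimator,

$$V(x_0)=\sup_{v,\eta}\big(\|e\|_2^2-\omega^2\|v\|_2^2-\gamma^2\|\eta\|_2^2\big).$$

By (3), $0\le V(x_0)\le p|x_0|^2$. The expression in parentheses is a quadratic form in $(x_0,v,\eta)$, and its parallelogram identity passes to the supremum. Hence $V(x)=x^\top P_*x$ with $0\le P_*\le pI$.

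Choose $v$ constant and $\eta=-Cx$ on $[0,t]$. Then $y=0$, so the estimator is still at rest at time $t$. Continuing with arbitrary disturbances gives

$$V(x_0)\ge V(x(t))+\int_0^t\big(|x|^2-\omega^2|v|^2-\gamma^2|Cx|^2\big).$$

Letting $t\to0$, we obtain

$$2x^\top P_*(Ax+Bv)\le\omega^2|v|^2+\gamma^2|Cx|^2-|x|^2.$$

Apply this at $x=m$, and use $2m^\top P_*r\le\delta|m|^2+p^2|r|^2/\delta$ with $r=b-a-Am-Bv$. The result is

$$b^\top P_*b-a^\top P_*a\le\varphi(a,b,v)-\delta\omega^2|v|^2.$$

Summing along $w$ gives

$$\Phi_T(w)\ge p|\xi^T|^2+\delta\omega^2\sum_{t=1}^T|v^t|^2\ge0,$$

which proves the bound on $H$.

By the Schur complement formula, $x^\top Px=\min\{w^\top Hw:\xi^0=x\}$. The choice $w=(x,0,\dots,0)$ gives

$$P\le\Big(\frac{2p}M+\frac{\gamma^2-1+\delta}4+\frac{9p^2}{4\delta}\Big)I\le p_0I.$$

Now let $w$ be the minimizer for $\xi^0=a$, and shift it by one step:

$$w'=(b,\xi^0,\dots,\xi^{M-1},v,v^1,\dots,v^{M-1}).$$

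Then $\Phi_0(w')=2p|b|^2$, and $\Phi_T(w')=\varphi(a,b,v)+\Phi_{T-1}(w)$ for $T\ge1$. Since $\Phi_M(w)\ge0$,

$$b^\top Pb-a^\top Pa\le\varphi(a,b,v)+\frac{2p}{M}|b|^2.$$

Take $a=x-f/2$ and $b=x+f/2$, with $f=Ax+Bv$. The left side becomes $2x^\top Pf$, and the last term of $\varphi$ vanishes. Also $|b|^2\le3|x|^2+|v|^2$. With (9), this gives (10). ∎

We can now state the main result.

**Theorem 2.** Consider a normalized plant (1) satisfying Assumption 1 on a graph with $\beta<\infty$. Suppose that a centralized LTI estimator attains the levels $(\omega,\gamma,p)$. Let $0<\varepsilon\le1$, and let $M$ be given by (9). Then there is an estimator (2) with property (i) and local orders

$$q_k\le22\,\Delta\,\beta\,M\,n,$$

such that, for $z(0)=0$,

$$\|e\|_2^2\le(1+\varepsilon)\big(\omega^2\|v\|_2^2+\gamma^2\|\eta\|_2^2\big)+\Big(\gamma^2+\frac{36p^2}{\varepsilon}\Big)|x(0)|^2.\tag{11}$$

Moreover, $\|F\|,\|G\|\le cN^3$, where $c$ depends only on $\omega,\gamma,p,\varepsilon,\Delta$.

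*Proof.* Call a quantity *bounded* if it has a bound that depends only on $\omega,\gamma,p,\varepsilon,\Delta$.

*Step 1: the static gain.* Put $L=\gamma^2P^{-1}C^\top$, and consider the error system

$$\dot e^\circ=(A-LC)e^\circ+Bv-L\eta,\qquad e^\circ(0)=x(0).$$

By (10),

$$\tfrac{d}{dt}\,e^{\circ\top}Pe^\circ\le(1+2\delta)\omega^2|v|^2+\gamma^2|\eta|^2-(1-2\delta)|e^\circ|^2-\gamma^2|Ce^\circ+\eta|^2 .$$

Thus $A-LC$ is Hurwitz, and its resolvent has $\mathcal H_\infty$-norm at most $2p_0/(1-2\delta)$. Since $\|P^{-1}\|\le\|H^{-1}\|$, the gain $L$ is bounded. Hence so is $\|(1+s)(sI-A+LC)^{-1}\|_\infty$. Integration gives

$$(1-2\delta)\|e^\circ\|_2^2+\gamma^2\|Ce^\circ+\eta\|_2^2\le X,\tag{12}$$

where $X=(1+2\delta)\omega^2\|v\|_2^2+\gamma^2\|\eta\|_2^2+p_0|x(0)|^2$.

*Step 2: computing the gain with two-way messages.* Let node $k$ hold the $k$-th components of all vectors in $w$. These are at most $\mu=(2M+1)n$ numbers.

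The form $w^\top Hw$ is a signed sum of squares of structured linear expressions. Therefore $H=J^\top DJ$, with $J$ structured, $D$ diagonal, and both bounded. Include the rows $C\xi^0$ in $J$ with weight zero. Then $EC^\top=J^\top E_1$ for a block diagonal coordinate injection $E_1$.

For an input $r$, consider

$$\dot w=J^\top\zeta,\qquad\zeta=E_1r-DJw,\tag{13}$$

with output $\gamma^2E^\top w$. Its state matrix is $-H$, and its static gain is $\gamma^2E^\top H^{-1}EC^\top=L$. Node $k$ can form $\zeta_k$ from $r_k$ and the states it receives. The only terms not available in the network are the messages $J_{kj}^\top\zeta_k$, which must go from $k$ to $j$ for each link $(j,k)$.

*Step 3: reversing the links.* Write $J^\top=J_0^\top+B_0B_1$, where $J_0$ is the block diagonal part of $J$. The map $B_1$ forms the messages, padded to length $\mu$, and $B_0$ adds them up at their destinations. Then $\|B_1\|\le\|J\|$ and $\|B_0\|\le\sqrt\Delta$.

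With $\Lambda_0$ from Lemma 5, replace (13) by

$$\dot w=J_0^\top\zeta+B_0\Lambda_0(\tau_1s)B_1\zeta .$$

This system uses only the links of $\mathcal G$. Call its map from $r$ to $\gamma^2E^\top w$ by the name $\Lambda_1$.

Apply Lemma 2 with $F_*=-H$, $C_0=-B_1DJ$ and $d_1=B_1E_1r$. Both $H$ and $H^{-1}$ are bounded, and $\ell(\Lambda_0)\le5N$. We can therefore choose $\tau_1$, with $1/(N\tau_1)$ bounded, so that $\theta\le1$ and $\theta\|C_0\|\le\frac12$. Then $\Lambda_1$ is stable, and

$$\Lambda_1=\gamma^2E^\top\big(R+\Xi\,(C_0R+B_1E_1)\big),\qquad R=(sI+H)^{-1}EC^\top.$$

Since $\|\Xi/s\|_\infty\le2$, we have $\Lambda_1(0)=L$, and $\ell(\Lambda_1)$ is bounded.

*Step 4: the estimator.* Take

$$\dot{\hat x}=A\hat x+\Lambda_1(\tau_2s)(y-C\hat x).\tag{14}$$

By Assumption 1, this has the form (2). Its error obeys $\dot e=Ae+Bv-\Lambda_1(\tau_2s)(Ce+\eta)$.

Apply Lemma 2 again, now with $F_*=A-LC$. By Steps 1 and 3, a bounded value of $1/\tau_2$ gives $\theta\le\min\{\frac12,\gamma\sqrt\varepsilon/4\}$. The error system is then stable, which proves (i). Furthermore,

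$$\|e\|_2\le\|e^\circ\|_2+2\theta\|Ce^\circ+\eta\|_2.$$

By the Cauchy–Schwarz inequality and (12),

$$\|e\|_2^2\le\Big(\frac1{1-\varepsilon/4}+\frac\varepsilon4\Big)X .$$

The factor in parentheses is less than $2$. Its product with $1+\varepsilon/4$ is at most $1+\frac23\varepsilon+\frac5{16}\varepsilon<1+\varepsilon$. This proves (11).

The local order is at most $n+(1+2\kappa)\mu$. Since $\kappa\le3\Delta\beta$ and $\mu\le3Mn$, this is at most $22\Delta\beta Mn$. The largest matrices are those of $\Lambda_0$ divided by $\tau_1\tau_2$, and they have norm $O(N^3)$. ∎

Together with the lower bound, this characterizes scalability.

**Theorem 3.** For a family of directed graphs of bounded out-degree, and plants on these graphs that satisfy Assumption 1, the following are equivalent.

(a) The imbalance $\beta$ is bounded on the family.

(b) For every $n$ there is a $q$ such that every detectable plant has an estimator (2) with property (i) and local orders at most $q$.

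(c) For all $n,\omega,\gamma,p$ and $0<\varepsilon\le1$ there is a $q$ such that every normalized plant with centralized levels $(\omega,\gamma,p)$ has an estimator (2) with property (i), performance (11) and local orders at most $q$.

*Proof.* Corollary 1 and Theorem 2 show that (a) implies (b) and (c). If (a) fails, the plants from Corollary 1 with $n=1$ violate both (b) and (c). ∎

**Remark 1.** The design (14) requires no LMI or Riccati equation to be solved. Node $k$ needs its own block rows of $A,B,C$, the scalar design parameters, and the cycles through it. The cycles depend only on the graph.

**Remark 2.** The upper bounds use instantaneous and exact communication, as does [7]. The lower bounds use time invariance. They make no claim about time-varying estimators, which can share a link in time.

## IV. Example

Consider $N\ge2$ agents on a one-way ring, each of which measures only its predecessor:

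$$\dot x_k=v_k,\qquad y_k=x_{k-1}+\eta_k\qquad(k\bmod N).$$

Here $C$ is the cyclic shift and $\beta=1$. No subsystem is locally detectable. The only measurement of $x_k$ is $N-1$ hops away from node $k$.

*Three states per node suffice.* Run (6) with $u=y$, accelerated by the factor $5N$, and add $\dot{\hat x}_k=a_k-\hat x_k$. Property (i) follows from Lemma 4. Put $\Gamma(s)=(I-\Lambda(s/(5N)))/s$, so that $\|\Gamma\|_\infty\le1$. In the Laplace domain,

$$Ce=\frac{(I+\Gamma)\,C\,(x(0)+v)+(s\Gamma-I)\,\eta}{s+1}.$$

Hence, for every $N$,

$$\|e\|_2\le2\|v\|_2+\sqrt2\,\|\eta\|_2+\sqrt2\,|x(0)|.$$

*Individually stable nodes need order $N-1$.* Suppose that an estimator (2) has property (i), that $F$ is Hurwitz, and that every $F_{kk}$ is invertible. For a constant state with $x_N=0$, the equilibrium $z$ depends linearly on $x$ and satisfies $\hat x=x$.

If $z_N=0$, the equation of node 1 gives $z_1=0$, and so $x_1=0$. The equation of node 2 then gives $z_2=0$, and so on. Thus the map $(x_1,\dots,x_{N-1})\mapsto z_N$ is injective, and $q_N\ge N-1$. By symmetry, the same holds at every node.

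This is the decoding argument used to bound network codes [21]. System (6) avoids it because its nodes contain integrators that are stabilized only through the whole ring.

*The gains must grow.* Let an estimator (2) of any order satisfy (3), with $\|F\|,\|G\|\le\bar g$. Take $x_1(0)=1$, all other initial states zero, and no disturbances. Since the path from node 2 to node 1 has $N-1$ links,

$$|\hat x_1(t)|\le\sum_{i\ge N}\frac{(\bar gt)^i}{i!}\le2^{1-N}\le\frac12\qquad\text{for }t\le\frac N{6\bar g}.$$

Then (3) forces $\bar g\ge N/(24p)$. Size-independent levels therefore require gains that grow at least linearly in $N$.

## V. Conclusion

For continuous-time LTI estimators that communicate perfectly along the physical couplings, on graphs of bounded out-degree, the cut imbalance decides whether cooperative estimation scales. If it is bounded, local estimators of size-independent order approach the centralized disturbance attenuation, even when essential measurements are arbitrarily many hops away. If it is unbounded, some plants with uniformly good centralized filters do not even admit convergent estimators of bounded order.

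We have not shown that the factor $\Delta/\varepsilon$ in Theorem 2 is optimal, and a gap remains between the gain bounds $N$ and $N^3$. Other open cases are links with delays and partial states that include distant subsystems.

## References

[1] R. E. Kalman, "A new approach to linear filtering and prediction problems," *J. Basic Eng.*, vol. 82, 1960.

[2] K. M. Nagpal and P. P. Khargonekar, "Filtering and smoothing in an $H^\infty$ setting," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[3] D. D. Šiljak, *Decentralized Control of Complex Systems*. Academic Press, 1991.

[4] V. Ugrinovskii, "Distributed robust filtering with $H_\infty$ consensus of estimates," *Automatica*, vol. 47, 2011.

[5] S. Park and N. C. Martins, "Design of distributed LTI observers for state omniscience," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[6] L. Wang and A. S. Morse, "A distributed observer for a time-invariant linear system," *IEEE Trans. Autom. Control*, vol. 63, 2018.

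[7] J. Wu, V. Ugrinovskii, and F. Allgöwer, "Cooperative $\mathcal H_\infty$-estimation for large-scale interconnected linear systems," arXiv:1507.00403, 2015.

[8] H. Xu, S. Liu, and L. Shi, "High performance distributed control for large-scale linear systems: A cover-based distributed observer approach," arXiv:2402.06903, 2024.

[9] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM J. Control Optim.*, vol. 61, 2023.

[10] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[11] F. Liu, L. Wang, D. Fullmer, and A. S. Morse, "Distributed feedback control of multichannel linear systems," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[12] S. Y. Park and A. Sahai, "Network coding meets decentralized control: Capacity-stabilizability equivalence," in *Proc. IEEE Conf. Decision and Control*, 2011.

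[13] A. Ene, G. Miller, J. Pachocki, and A. Sidford, "Routing under balance," in *Proc. ACM Symp. Theory of Computing*, 2016.

[14] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[15] P. Kokotović, H. K. Khalil, and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, 1986.

[16] J. P. Corfmat and A. S. Morse, "Decentralized control of linear multivariable systems," *Automatica*, vol. 12, 1976.

[17] M.-D. Choi, Z. Huang, C.-K. Li, and N.-S. Sze, "Every invertible matrix is diagonally equivalent to a matrix with distinct eigenvalues," *Linear Algebra Appl.*, vol. 436, 2012.

[18] B. D. O. Anderson and D. J. Clements, "Algebraic characterization of fixed modes in decentralized control," *Automatica*, vol. 17, 1981.

[19] C. V. Rao, J. B. Rawlings, and J. H. Lee, "Constrained linear state estimation—a moving horizon approach," *Automatica*, vol. 37, 2001.

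[20] J. C. Willems, "Dissipative dynamical systems, Parts I and II," *Arch. Rational Mech. Anal.*, vol. 45, 1972.

[21] N. J. A. Harvey, R. Kleinberg, and A. Rasala Lehman, "On the capacity of information networks," *IEEE Trans. Inf. Theory*, vol. 52, 2006.
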